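# Which states of light give a quantum advantage in learning single mode bosonic channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezed light can exponentially reduce the number of samples needed to learn the fine structure of a random displacement channel, while mixtures of coherent states cannot. Where between the two does the advantage begin? We answer this question for an arbitrary single-mode source whose copies may be processed by passive linear optics and heralding. Every source has a well-defined sample-complexity exponent, which adaptive strategies do not improve. The exponent lies below the classical one if and only if a single copy of the source violates an explicit family of $2\times2$ operator inequalities. A second family decides the same question for homodyne detection. The boundary coincides neither with nonclassicality nor with usefulness for metrology. Thermal light with up to half of its vacuum component removed is nonclassical, yet obeys the classical lower bound after any such processing. Conversely, there is a phase-insensitive state of finite energy from which no squeezing and no gain in displacement Fisher information can be distilled, but which learns the channel from polynomially many homodyne samples.

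## I. INTRODUCTION

The number of experiments needed to learn a physical process can depend exponentially on the quantum resources of the learner [1]. For bosonic random displacement channels, Oh et al. [2] proved that entanglement with a quantum memory gives an advantage exponential in the number of modes, and this has been observed optically [3]. Once such an advantage is established, one would like to know exactly which resource produces it.

Recent work has shown that one mode suffices. Baiju et al. [4] considered random displacements of a single quadrature. They proved that probes with a nonnegative Glauber–Sudarshan $P$ function need a number of samples exponential in $\beta_0^2$, where $\beta_0$ is the Fourier bandwidth to be resolved, and showed that sufficient squeezing overcomes this bound. Kannan et al. [5] separated several sensing architectures and introduced a variational measure of the information accessible to each. Polloreno and Smith [6] determined the cost of one prescribed Fourier component under a mean-energy constraint. These results concern particular probes, architectures or energy budgets. They leave a basic question open: given a source of light, can it provide an exponential learning advantage at all?

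Two answers suggest themselves. The first is that any nonclassical state will do, since any such state generates entanglement at a beam splitter [7]. The second is that the source must have metrological power, meaning a larger Fisher information for displacements than a coherent state [8, 9]. Ref. [4] starts from this precedent and traces its advantage to the reduced variance of the probe. Either answer has to allow for processing. Linear optics and heralding cannot create nonclassicality [9], but they can extract squeezing from states that show none [10].

Here we show that both answers are wrong, and we find the correct one. We assign to every source an effective variance that fixes its sample-complexity exponent, with a lower bound valid for adaptive protocols. We then give a single-copy condition that is necessary and sufficient for this variance to fall below its classical value. Finally, three perturbations of thermal light show that nonclassicality, a homodyne advantage, an advantage over all classical protocols, and distillable metrological power are four different properties.

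## II. SINGLE MODE LEARNING WITH AN ARBITRARY SOURCE

### A. Channel Model and Inference Task

We use the conventions of Ref. [4]: $\hat x=a+a^\dagger$, $\hat K=(a-a^\dagger)/2i$ and $U_x=e^{-ix\hat K}$. The vacuum variance of $\hat x$ is one. The channel and its characteristic function are
$$
\Lambda(\sigma)=\int dx\,p(x)\,U_x\sigma U_x^\dagger,\qquad \lambda(\beta)=\int dx\,p(x)\,e^{2i\beta x}.\tag{1}
$$

*Reconstruction task.* Fix $0<\epsilon<1/4$. From $N$ channel uses, produce a function $\tilde\lambda$ such that
$$
\Pr\big[|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon\big]\ge 2/3\quad\text{for every }p\text{ and every }|\beta|\le\beta_0.\tag{2}
$$
This is the pointwise formulation of Ref. [2]. Our lower bounds also apply when accuracy is required at all frequencies simultaneously.

In the limit of a broad displacement envelope, Theorem 1 of Ref. [4] gives $N=\Omega(\epsilon^{-2}e^{2\beta_0^2})$ for classical probes. At a prescribed frequency, a vacuum probe and a non-Gaussian receiver attain this exponent [6]. Vacuum with homodyne detection instead costs of order $\epsilon^{-2}e^{4\beta_0^2}$. These are our two classical benchmarks.

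### B. Sources and Protocols

A *source* supplies copies of a single-mode state $\rho$ to a transmitter. The receiver is an unrestricted quantum processor, but it can return only classical messages to the transmitter. A joint state is *derived* from $\rho$ if it can be made from copies of $\rho$, vacuum modes and arbitrary receiver states by finitely many of the following steps:

1. passive linear optics and displacements on transmitter modes;
2. handing a transmitter mode to the receiver;
3. any quantum operation on the receiver, including heralding on an outcome of nonzero probability;
4. tensor products and finite mixtures.

These are the free operations of Ref. [9], with a quantum memory added at the receiver.

A *protocol* alternates these steps with uses of $\Lambda$ on a transmitter mode, and ends with an arbitrary measurement. It may reuse channel outputs, and may condition its steps on finite-outcome measurements by the receiver. It may bring in any derived state at no cost, but it cannot otherwise post-select, so every channel use counts. Let $N(\rho)$ be the least number of uses that achieves Eq. (2).

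A *homodyne protocol* sends a derived single-mode state through each use and records $\hat x$. Each probe may depend on the earlier records. Its optimal cost is $N_h(\rho)$.

### C. The Effective Variance

Say that a bounded operator $O$ on the joint system has *frequency* $\omega$ if $U_x^\dagger OU_x=e^{i\omega x}O$, where $U_x$ acts on a chosen transmitter mode. Such operators are modes of asymmetry in the sense of Ref. [11]. The channel multiplies $\langle O\rangle$ by $\lambda(\omega/2)$. Homodyne deconvolution uses $O=e^{i\omega\hat x}$.

Define $v(\rho)$ and $v_h(\rho)$ as the largest numbers for which
$$
|\langle O\rangle|^2\le e^{-v\omega^2/2}\sqrt{\langle O^\dagger O\rangle\langle OO^\dagger\rangle},\tag{3}
$$
$$
|\langle e^{i\omega\hat x}\rangle|\le e^{-v_h\omega^2/2}\tag{4}
$$
hold for all derived states, all $\omega$, and all $O$ of frequency $\omega$. Both are nonnegative by the Cauchy–Schwarz inequality. Taking $O=e^{i\omega\hat x}$ gives $v\le2v_h$.

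## III. RESULTS

We first show that the effective variances determine the sample complexity (Result 1). We then decide when they are smaller than one (Result 2), and compare the answer with other notions of nonclassicality (Result 3). The proofs are in the Supplementary Material (SM).

### Result 1: Sample Complexity of a Source

**Theorem 1.** *For every source, $v\le1$ and $v_h\le1$. For each $\eta>0$ there is a constant $C=C(\rho,\eta)$ such that, for all $\beta_0>0$ and $0<\epsilon<1/4$,*
$$
\frac{e^{2v\beta_0^2}}{72\epsilon^2}\le N(\rho)\le C\,\frac{e^{2(v+\eta)\beta_0^2}}{\epsilon^2},\qquad
\frac{e^{4v_h\beta_0^2}}{72\epsilon^2}\le N_h(\rho)\le C\,\frac{e^{4(v_h+\eta)\beta_0^2}}{\epsilon^2}.\tag{5}
$$
*Nonadaptive protocols achieve the upper bounds.*

For $v>0$ and fixed $\epsilon$, the bandwidth accessible with $N$ uses is therefore asymptotic to $\sqrt{\ln N/(2v)}$. The protocols consume $O(\beta_0^2)$ copies of one fixed derived state per use, so their heralding overhead is polynomial in $\beta_0$. See SM Secs. S2–S4.

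### Result 2: The Criterion for an Advantage

The definition of $v$ ranges over networks of unbounded size and all heralding measurements. Whether $v<1$ can nevertheless be read from one copy of $\rho$. For $z,w\in\mathbb C$, write
$$
\rho_{z,w}=e^{za}\rho\,e^{\bar wa^\dagger}.\tag{6}
$$
Let $A\#B$ denote the geometric mean of positive operators [12]. For invertible $A$ it equals $A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. Call $\rho$ *regular* if $\operatorname{Tr}\rho\,g^{\hat n}<\infty$ for some $g>1$, where $\hat n$ is the photon number.

**Theorem 2.** *Let $\rho$ be regular.*

*(a) $v(\rho)=1$ if and only if, for every $z\in\mathbb C$,*
$$
\begin{pmatrix}\rho\,\#\,\rho_{z,z}&\rho_{z,-z}\\ \rho_{-z,z}&\rho\,\#\,\rho_{-z,-z}\end{pmatrix}\ge0.\tag{G}
$$

*(b) $v_h(\rho)=1$ if and only if, for every $z\in\mathbb C$,*
$$
\begin{pmatrix}\rho&\rho_{z,-z}\\ \rho_{-z,z}&\rho\end{pmatrix}\ge0.\tag{H}
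$$

Theorems 1 and 2 give a dichotomy. If (G) holds, every protocol needs at least $e^{2\beta_0^2}/(72\epsilon^2)$ uses. If (G) fails at one $z$, by however little, the source beats every classical protocol by a factor exponential in $\beta_0^2$.

Equation (4) with $v_h=1$ is Vogel's condition, whose violation certifies nonclassicality [13]. Part (b) thus also identifies the sources from which such a violation can be distilled.

Sources that are not regular reduce to the regular case. For $0<t<1$, the regular state $\rho_t\propto t^{\hat n}\rho\,t^{\hat n}$ is derived by tapping the beam and heralding on vacuum. A fixed derivation is continuous in its input, and $\rho_t\to\rho$ as $t\to1$. Hence $v(\rho)=\inf_tv(\rho_t)$, and likewise for $v_h$.

### Result 3: Nonclassicality, Learning and Metrology

A state has *metrological power* if its quantum Fisher information for the displacement of a transmitter mode exceeds the coherent-state value of one. By the Cramér–Rao bound, every squeezed state has it. Call a source *metrologically inert* if no derived state has it.

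**Theorem 3.** *For regular sources,*
$$
P\ge0\ \Longrightarrow\ v_h=1\ \Longrightarrow\ v=1\ \Longrightarrow\ \text{metrologically inert}.\tag{7}
$$
*None of these implications can be reversed. Specifically, let $0<q<1$ and $\rho=\sum_np_n|n\rangle\langle n|$.*

*(a) If $p_n\propto q^n(1-\theta\delta_{n0})$ with $0<\theta\le1$, then $\rho$ is nonclassical. It has $v=v_h=1$ for $\theta\le1/2$, and $v,v_h<1$ for $\theta>1/2$.*

*(b) If $p_n\propto q^n(1+\theta\delta_{n1})$ with $0<\theta\le1/18$, then $v_h<1$ but $v=1$.*

*(c) If $p_n\propto q^n\big[1+\frac{1-q}{6}(-q)^n\big]$, then $\rho$ is metrologically inert, but*
$$
v\le2v_h\le2\,\frac{1-q^2}{1+q^2}.\tag{8}
$$
*In particular, $v<1$ when $q^2>1/3$.*

The last implication in Eq. (7) shows that any squeezed source gives an exponential advantage, however weak or lossy it is. Its proof gives a further sufficient condition, a violation of any of Klyshko's inequalities [14]
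$$
(n+1)\,p_{n-1}p_{n+1}\ge n\,p_n^2.\tag{9}
$$
A single-photon source of any nonzero efficiency therefore suffices too.

The states in (a) are the punctured thermal states of Ref. [15]. For $\theta\le1/2$ they extend the classical lower bound to light whose $P$ function is negative.

The states in (c) need no processing. Their quadrature distribution is broad, but contains a narrow Gaussian component of small weight that dominates at high frequency. At $q=0.9$, direct homodyne detection has the exponent of $9.8$ dB of squeezing, with an extra prefactor of about $10^6$. Mixing these states removes the exponential altogether.

**Corollary 1.** *There is a metrologically inert, phase-insensitive state of finite mean photon number for which direct homodyne detection achieves Eq. (2) with $N=O(\epsilon^{-2}\beta_0^{16})$, for all $\beta_0\ge1$.*

Polynomial cost at finite mean energy was obtained in Ref. [6] by squeezing strongly on rare trials. Corollary 1 uses the same idea of rare bright trials, with a source from which no squeezing can be distilled.

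## IV. CONCLUSION & DISCUSSION

We have characterized the sources of light that give an exponential advantage in learning a single-quadrature displacement channel. Ref. [4] proposed accessible Fourier bandwidth as a resource in its own right. Theorem 3 shows that, under linear optics and heralding, this resource lies strictly between nonclassicality and metrological power.

The conditions have a formal reading that explains the difference. Put $T=\rho^{1/2}a^\dagger\rho^{-1/2}$ and $E=e^{\bar zT}$. Then (H) reads $E^\dagger E\ge EE^\dagger$, and (G) reads $(E^\dagger E)^{1/2}\ge(EE^\dagger)^{1/2}$. These properties are known as hyponormality and semi-hyponormality [16]. Their common infinitesimal form, $T^\dagger T\ge TT^\dagger$, already excludes metrological power. Learning can exploit a violation at finite $z$. Our proofs avoid $T$, which is generally unbounded and need not exist.

Theorem 2 decides whether $v<1$, but it does not give a closed form for $v$. The constant in Theorem 1 may also be large, so the bandwidth at which a weakly nonclassical source overtakes classical light may lie beyond experimental reach. Both points remain to be quantified.

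---

# Supplementary Material

## S1. Notation and Operator Identities

### A. Block matrices

Write $[A,X,B]$ for $\begin{pmatrix}A&X\\X^\dagger&B\end{pmatrix}$. For bounded $A,B\ge0$, the following are equivalent:

- $[A,X,B]\ge0$;
- $|\langle f|X|g\rangle|^2\le\langle f|A|f\rangle\langle g|B|g\rangle$ for all $f,g$;
- $X=A^{1/2}Y$ for some $Y$ with $Y^\dagger Y\le B$.

Positivity is preserved by sums, by completely positive maps applied entrywise, and by entrywise tensor products. For trace-class entries and bounded $Y,Z$, it implies
$$
|\operatorname{Tr}(Z^\dagger YX)|^2\le\operatorname{Tr}(Y^\dagger YA)\,\operatorname{Tr}(Z^\dagger ZB).\tag{S1}
$$

We use two facts about the geometric mean [12]. First, $A\#B$ is the largest $G\ge0$ with $[A,G,B]\ge0$. Second, let $R=(A+B)^{1/2}$. There is an operator $0\le P\le1$ on the closure of the range of $R$ such that
$$
A=RPR,\qquad B=R(1-P)R,\qquad A\#B=R\sqrt{P(1-P)}\,R.\tag{S2}
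$$

### B. Operators of definite frequency

For joint states, regularity refers to the total photon number of the transmitter. All four steps preserve it, possibly with a smaller $g$. A purification of a regular state $\sigma$ is an entire vector for the transmitter quadratures. Thus $\sigma_{z,w}$ is trace class, and the Baker–Campbell–Hausdorff formula applies to the purification. In particular,
$$
e^{\pm i\omega\hat x/2}=e^{-\omega^2/4}\,e^{\pm\omega\hat K}e^{\pm i\omega a}.
$$
An operator has frequency $\omega$ exactly when $O=e^{i\omega\hat x/2}Ce^{i\omega\hat x/2}$ with $C$ bounded and commuting with $\hat K$. Setting $z=i\omega$, we obtain
$$
\begin{aligned}
\langle O\rangle&=e^{-\omega^2/2}\operatorname{Tr}[C\sigma_{z,-z}],\\
\langle O^\dagger O\rangle&=e^{-\omega^2/2}\operatorname{Tr}[C^\dagger C\,e^{2\omega\hat K}\sigma_{z,z}],\\
\langle OO^\dagger\rangle&=e^{-\omega^2/2}\operatorname{Tr}[CC^\dagger e^{-2\omega\hat K}\sigma_{-z,-z}].
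\end{aligned}\tag{S3}
$$
Sections S2 and S3 do not need regularity.

## S2. Information-Theoretic Lower Bounds

We use the modulated Gaussians of Refs. [2, 4]. Let $\omega=2\beta_0$, let $p_0$ be the centered Gaussian of variance $S$, and put
$$
p_\theta(x)=p_0(x)(1+\theta\sin\omega x),\qquad \operatorname{Im}\lambda_\theta(\beta_0)=\tfrac\theta2\big(1-e^{-2S\omega^2}\big).
$$
Write $\mathbb E_\theta$ for the average over $p_\theta$, and $\omega_S=\omega\sqrt{S/(1+S)}$.

### A. One channel use

**Lemma 1.** *There are numbers $\delta_S$, depending only on $S$ and $\omega$ and tending to zero as $S\to\infty$, with the following property. For every mixture of derived states and all Hermitian contractions $M,B$, with $M(x)=U_x^\dagger MU_x$,*
$$
\big|\mathbb E_0\,e^{-i\omega x}\langle M(x)\rangle\big|\le e^{-v\omega_S^2/4}\sqrt{\mathbb E_0\langle(M(x)-B)^2\rangle}+4\delta_S.\tag{S4}
$$

*Proof.* By Jensen's inequality it suffices to treat one derived state. Append a vacuum mode $b$, and let $\Psi$ purify the result. The observable $\hat y=-\sqrt S\,\hat x_b$ has distribution $p_0$. The left side of Eq. (S4) is therefore $|\langle O_0\rangle|$, where $O_0=e^{-i\omega\hat y}M(\hat y)$.

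Displacing the mode $(\sqrt S\,a+b)/\sqrt{1+S}$ by $t$ shifts $\hat x$ by $t\sqrt{S/(1+S)}$ and shifts $\hat y$ by the opposite amount. This leaves $M(\hat y)$ invariant, so $O_0$ has frequency $\omega_S$ for that mode. The same holds for $O=\Pi O_0\Pi$, where $\Pi$ projects onto $|\hat K_b|\le\omega\sqrt S/2$.

Set $\delta_S=\|(1-\Pi)|0\rangle\|$. Then $|\langle O\rangle-\langle O_0\rangle|\le2\delta_S$. Since $e^{\pm i\omega\hat y}$ shifts $\hat K_b$ by $\mp\omega\sqrt S$, we also have $\|\Pi e^{\pm i\omega\hat y}|0\rangle\|\le\delta_S$. The operator $B$ does not act on $b$, so
$$
\|O\Psi\|,\ \|O^\dagger\Psi\|\le\|(M(\hat y)-B)\Psi\|+2\delta_S.
$$
Applying Eq. (3) to $O$ proves the lemma. $\square$

### B. Arbitrary protocols

As in other bounds on adaptive strategies [6, 17], we add up the contributions of the individual uses. Take a protocol that achieves Eq. (2), and fix $2\epsilon<\theta_0\le1/2$. Let $f(\theta)$ be the expected sign of $\operatorname{Im}\tilde\lambda(\beta_0)$ under $p_\theta$. For large $S$,
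$$
f(\theta_0)-f(-\theta_0)\ge2/3.
$$

Fix $|\theta|\le\theta_0$, and let $\sigma_j$ be the state just before use $j$. Given the earlier displacements this state is derived, so $\sigma_j$ is a mixture of derived states. Let $M_j$ be the Hermitian contraction that represents the final sign in the Heisenberg picture just after use $j$. Put $B_j=\mathbb E_\theta M_j(x)$ and
$$
s_j^2=\mathbb E_\theta\operatorname{Tr}[\sigma_j(M_j(x)-B_j)^2]=\operatorname{Tr}[\Lambda_\theta(\sigma_j)M_j^2]-\operatorname{Tr}[\sigma_jB_j^2].
$$
The operation between two uses is a quantum channel. The Kadison–Schwarz inequality therefore gives $\operatorname{Tr}[\Lambda_\theta(\sigma_j)M_j^2]\le\operatorname{Tr}[\sigma_{j+1}B_{j+1}^2]$. The sum telescopes, and $\sum_js_j^2\le1$.

By the product rule,
$$
f'(\theta)=\sum_{j=1}^N\mathbb E_0\,\sin(\omega x)\operatorname{Tr}[\sigma_jM_j(x)].
$$
Lemma 1, the bound $p_0\le2p_\theta$ and the Cauchy–Schwarz inequality now give
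$$
|f'(\theta)|\le\sqrt{2N}\,e^{-v\omega_S^2/4}+4N\delta_S.
$$
Integrate over $\theta$, let $S\to\infty$, and then let $\theta_0\downarrow2\epsilon$. We find $2/3\le4\epsilon\sqrt{2N}\,e^{-v\beta_0^2}$, which is the first lower bound in Eq. (5).

### C. Homodyne protocols

One record is $Y=Q+x$, where $Q$ is the probe quadrature. Under $p_0$ we may write $x=-\sqrt S\,x_b$, with $x_b$ a vacuum quadrature. Then $Y/\sqrt{1+S}$ and $X=(\sqrt S\,Q+x_b)/\sqrt{1+S}$ are the quadratures of the two outputs of a beam splitter, and
$$
x=\frac{S}{1+S}\,Y-\sqrt{\frac S{1+S}}\;X.
$$
Heralding on any event of positive probability for $Y$ leaves the other output in a derived state. Equation (4) therefore implies, almost surely,
$$
|\mathbb E_0[e^{i\omega x}\mid Y]|\le e^{-v_h\omega_S^2/2}.
$$

Take $4\epsilon<\theta\le1$. The likelihood ratio of the full record, under $p_\theta$ against $p_0$, is a product of factors $1+\theta\,\mathbb E_0[\sin\omega x\mid Y]$. Each has conditional mean one given the past. The $\chi^2$ divergence thus obeys
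$$
1+\chi^2\le\big(1+\theta^2e^{-v_h\omega_S^2}\big)^N.
$$
For large $S$, Eq. (2) forces a total variation distance of at least $1/3$, and hence $\chi^2\ge4/9$. Letting $S\to\infty$ and $\theta\downarrow4\epsilon$ gives
$$
N\ge\frac{\ln(13/9)}{16\epsilon^2}\,e^{4v_h\beta_0^2}\ge\frac{e^{4v_h\beta_0^2}}{72\epsilon^2}.\qquad\square
$$

## S3. Achievable Sample Complexity

Both effective variances are at most one, as shown after Lemma 2 below. Fix $v'>v$. Some derived state $\sigma$ and some $O$ of frequency $\omega>0$ violate Eq. (3) with $v'$ in place of $v$.

In the polar decomposition $O=V|O|$, the operator $|O|$ commutes with $U_x$ and $V$ has frequency $\omega$. Approximating $|O|$ in norm by a step function of itself, we may assume that
$$
O=\sum_jt_jV_j,\qquad t_j>0,
$$
is a finite sum. Here the $V_j$ are partial isometries of frequency $\omega$. Their initial projections $P_j$ are mutually orthogonal, and so are their final projections $Q_j$.

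Replace $(\sigma,O,\omega)$ by $(\sigma\otimes\sigma,\,O\otimes O^\dagger,\sqrt2\,\omega)$, with probe mode $(a_1-a_2)/\sqrt2$. This preserves both the violation and the form of $O$. After rescaling, we may then assume $\langle O^\dagger O\rangle=\langle OO^\dagger\rangle=1$. The function
$$
s(\nu)=\sum_jt_j\big\langle Q_je^{i(\nu-\omega)\hat x}V_j\big\rangle
$$
is continuous, and $s(\omega)=\langle O\rangle$. Hence $|s(\nu)|^2>e^{-v'\nu^2/2}$ on an interval $J=[\omega,\omega_1]$ with $\omega_1>\omega$.

Take $m$ copies of $\sigma$ and send the mode $\sum_la_l/\sqrt m$, with quadrature $\hat X$, through the channel. Then hand everything to the receiver. For $\mathbf j=(j_1,\dots,j_m)$, let $t_{\mathbf j}$, $V_{\mathbf j}$, $P_{\mathbf j}$ and $Q_{\mathbf j}$ be the corresponding products. The receiver draws a uniform phase $\varphi$ and applies the filter with Kraus operators
$$
F_{\mathbf j}=\tfrac12\big(e^{-i\sqrt m\,\omega\hat X}V_{\mathbf j}+e^{i\varphi}Q_{\mathbf j}\big).
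$$
This is allowed because $\sum F_{\mathbf j}^\dagger F_{\mathbf j}\le\frac12\sum(P_{\mathbf j}+Q_{\mathbf j})\le1$. On outcome $\mathbf j$ the receiver measures $\hat X$, with result $y$. For $\nu\in J$, define
$$
Z_\nu=4t_{\mathbf j}\,e^{i\varphi}e^{i\sqrt m\,\nu y},
$$
and set $Z_\nu=0$ if the filter fails. Each $F_{\mathbf j}$ commutes with the displacement. Averaging over $\varphi$ therefore gives
$$
\mathbb EZ_\nu=\lambda(\sqrt m\,\nu/2)\,s(\nu)^m,\qquad \mathbb E|Z_\nu|^2=4\sum_{\mathbf j}t_{\mathbf j}^2\langle P_{\mathbf j}+Q_{\mathbf j}\rangle=8.
$$
By Chebyshev's inequality, $\lceil24\epsilon^{-2}e^{2v'\beta_0^2}\rceil$ uses achieve Eq. (2) for every $\beta\le\beta_0$ with $2\beta\in\sqrt m\,J$.

The intervals $\sqrt m\,J$ cover the positive axis outside a bounded set, and only $O(\beta_0^2)$ of them are needed. Vacuum homodyne detection covers the bounded set at cost $O(\epsilon^{-2})$. Negative $\beta$ follow by conjugation. Choosing $v'=v+\eta/2$ absorbs the polynomial factor and proves the first upper bound in Eq. (5).

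For homodyne protocols, fix $v'>v_h$. Some derived single-mode state has $s(\nu)=\langle e^{i\nu\hat x}\rangle$ with $|s(\nu)|^2>e^{-v'\nu^2}$ on an interval. The same construction, with no filter and $Z_\nu=e^{i\sqrt m\,\nu y}$, proves the second upper bound. $\square$

## S4. Proof of the Criterion

### A. The inequalities exclude an advantage

For a joint state, impose (G) or (H) with $za$ replaced by an arbitrary linear combination $\mathbf z\cdot\mathbf a$ of transmitter modes. By maximality of the geometric mean, (G) says that there are $G_\pm\ge0$ with
$$
[\sigma,G_\pm,\sigma_{\pm z,\pm z}]\ge0,\qquad[G_+,\sigma_{z,-z},G_-]\ge0.\tag{S5}
$$
The vacuum and receiver states satisfy Eq. (S5) with $G_\pm=\sigma$, and all four steps preserve it:

- Tensor products, mixtures and receiver operations act entrywise.
- Passive optics rotates $\mathbf z$, and handing over a mode only restricts $\mathbf z$.
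- A displacement by $\boldsymbol\alpha$ conjugates all entries by a unitary. It also multiplies $\sigma_{z,-z}$ by a phase and $\sigma_{\pm z,\pm z}$ by $e^{\pm2\operatorname{Re}\mathbf z\cdot\boldsymbol\alpha}$. Multiplying $G_\pm$ by $e^{\pm\operatorname{Re}\mathbf z\cdot\boldsymbol\alpha}$ compensates for this.

The same argument applies to (H). Each condition thus passes from the source to every derived state.

Under (H), Eq. (S1) gives $|\operatorname{Tr}\sigma_{z,-z}|\le1$. Equation (S3) with $C=1$ then gives Eq. (4) with $v_h=1$.

Under (G), take $O$, $C$ and $z=i\omega$ as in Eq. (S3). By truncation and a limit, we may assume that $C$ is supported on a bounded range of $\hat K$. Write $C=V|C|$. Apply Eq. (S1) to the last matrix in Eq. (S5), with $Y=|C|^{1/2}e^{\omega\hat K/2}$ and $Z^\dagger=V|C|^{1/2}e^{-\omega\hat K/2}$:
$$
|\operatorname{Tr}C\sigma_{z,-z}|^2\le\operatorname{Tr}\big[|C|e^{\omega\hat K}G_+\big]\,\operatorname{Tr}\big[|C^\dagger|e^{-\omega\hat K}G_-\big].
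$$
Applying Eq. (S1) to the other two matrices gives
$$
\big(\operatorname{Tr}[|C|e^{\omega\hat K}G_+]\big)^2\le\operatorname{Tr}[C^\dagger Ce^{2\omega\hat K}\sigma_{z,z}]=e^{\omega^2/2}\langle O^\dagger O\rangle,
$$
and the corresponding bound for $G_-$ with $\langle OO^\dagger\rangle$. Together with Eq. (S3), these yield Eq. (3) with $v=1$.

### B. Probes correlated with a receiver qubit

For the converse we use probes with two branches, labelled by a qubit held by the receiver. The operator constructed below interferes a momentum in one branch with a shifted momentum in the other, extending the two-momentum receiver of Ref. [6].

For a trace-class operator $Y$ on one mode, let $Y(k)$ be the integrable function defined by $\operatorname{Tr}[h(\hat K)Y]=\int h(k)Y(k)\,dk$ for bounded $h$. Its $L^1$ norm is at most $\|Y\|_1$.

**Lemma 2.** *Let $\sigma$ be a nonnegative multiple of a regular derived state of one mode and a receiver qubit with basis $|\pm\rangle$. For $z=i\omega$, put*
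$$
c(k)=\langle+|\sigma_{z,-z}|-\rangle(k),\qquad b_\pm(k)=\langle\pm|\sigma_{\pm z,\pm z}|\pm\rangle(k).
$$
*Then*
$$
\int_{c\ne0}\frac{|c|^2}{\sqrt{b_+b_-}}\,dk\le e^{(1-v)\omega^2/2}\operatorname{Tr}\sigma.\tag{S6}
$$

*Proof.* We may assume $\operatorname{Tr}\sigma=1$. Since $[\sigma_{z,z},\sigma_{z,-z},\sigma_{-z,-z}]\ge0$, we have $|c|^2\le b_+b_-$ almost everywhere. On the set where $c\ne0$, define
$$
\ell(k)=2\omega k+\tfrac12\ln(b_+/b_-).
$$
Let $\mu$ be the finite measure with density $|c|^2/\sqrt{b_+b_-}$, restricted to $|\ell|\le L$.

On $n$ copies, partition the region where all $|\ell(k_j)|\le L$ into at most $2Ln+1$ sets $E$, on each of which $\sum_j\ell(k_j)$ lies in an interval of length one. For one such set, take
$$
C=h(\hat K_1,\dots,\hat K_n)\otimes(|-\rangle\langle+|)^{\otimes n},\qquad h=\mathbf 1_E\prod_j\frac{\bar c(k_j)}{\sqrt{b_+(k_j)b_-(k_j)}}.
$$
This is a contraction. Let $O$ be the associated operator of frequency $\sqrt n\,\omega$ for the mode $\sum_ja_j/\sqrt n$. Equation (S3) gives
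$$
\langle O\rangle=e^{-n\omega^2/2}\mu^{\otimes n}(E),
$$
$$
\langle O^\dagger O\rangle\langle OO^\dagger\rangle=e^{-n\omega^2}\int_Ee^{\sum\ell}\,d\mu^{\otimes n}\int_Ee^{-\sum\ell}\,d\mu^{\otimes n}\le e^{1-n\omega^2}\mu^{\otimes n}(E)^2.
$$
By Eq. (3), $\mu^{\otimes n}(E)\le e^{1/2}e^{n(1-v)\omega^2/2}$. Sum over $E$ and take $n$th roots. Letting $n\to\infty$ and then $L\to\infty$ proves Eq. (S6). $\square$

The proof applies to any $v$ for which Eq. (3) holds. Take the vacuum with the qubit in $(|+\rangle+|-\rangle)/\sqrt2$. The left side of Eq. (S6) is then $1/2$ for every $\omega$, so $v\le1$. The vacuum also gives $v_h\le1$. This completes the proof of Theorem 1.

### C. Absence of an advantage implies the inequalities

Both conditions are trivial at $z=0$. Fix $z\ne0$, an integer $m$, and vectors $\Phi_\pm$ in the $m$-mode Fock space. Define
$$
X=\langle\Phi_+|\rho_{z,-z}^{\otimes m}|\Phi_-\rangle,\quad A_\pm=\langle\Phi_\pm|\rho^{\otimes m}|\Phi_\pm\rangle,\quad B_\pm=\langle\Phi_\pm|\rho_{\pm z,\pm z}^{\otimes m}|\Phi_\pm\rangle.\tag{S7}
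$$
The Cauchy–Schwarz inequality always gives $|X|^2\le B_+B_-$.

Couple the normalized mode $a_*=z\sum_ja_j/(i|z|\sqrt m)$ to a vacuum mode $b$, using a beam splitter of amplitude reflectivity $\gamma$. The resulting isometry $V_\gamma$ satisfies $bV_\gamma=\gamma V_\gamma a_*$. With $\omega=\sqrt m\,|z|/\gamma$, it follows that
$$
e^{\pm i\omega b}\,V_\gamma=V_\gamma\,e^{\pm z\sum_ja_j}.\tag{S8}
$$
Keep $b$ as the probe and hand the source modes to the receiver. The receiver heralds with a multiple of the Kraus operator $F=\sum_\pm|\pm\rangle\langle\Phi_\pm|$. This prepares, up to normalization,
$$
\sigma=FV_\gamma\,\rho^{\otimes m}V_\gamma^\dagger F^\dagger.
$$

As $\gamma\to0$, we have $V_\gamma YV_\gamma^\dagger\to Y\otimes|0\rangle\langle0|$ in trace norm for every trace-class $Y$. Hence $\operatorname{Tr}\sigma\to A_++A_-$. By Eq. (S8), the functions of Lemma 2 converge in $L^1$:
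$$
c\to X\phi,\qquad b_\pm\to B_\pm\phi,
$$
where $\phi$ is the vacuum distribution of $\hat K$.

Suppose $v=1$ and $X\ne0$. The exponential factor in Eq. (S6) equals one even though $\omega\to\infty$. Fatou's lemma, along an almost-everywhere convergent subsequence, gives
$$
\frac{|X|^2}{\sqrt{B_+B_-}}\le A_++A_-.
$$
The left side is unchanged under $\Phi_\pm\mapsto t^{\pm1}\Phi_\pm$. Optimizing over $t>0$ yields
$$
|X|^2\le2\sqrt{A_+B_+A_-B_-},\tag{S9}
$$
which also holds when $X=0$. By Lemma 4 in the Appendix, this implies (G).

Suppose instead that $v_h=1$. Equation (S3) gives $|\operatorname{Tr}\sigma_{i\omega,-i\omega}|\le\operatorname{Tr}\sigma$. The same limit, with $F=\langle\Phi|$, shows that
$$
|\langle\Phi|\rho_{z,-z}^{\otimes m}|\Phi\rangle|\le\langle\Phi|\rho^{\otimes m}|\Phi\rangle
$$
for every $\Phi$. Polarization and rescaling give $|X|\le2\sqrt{A_+A_-}$. Take $\Phi_\pm=f_\pm^{\otimes m}$, take $m$th roots, and let $m\to\infty$. The factor two disappears, and (H) follows. This proves Theorem 2. $\square$

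## S5. The Hierarchy and Its Strictness

### A. The implications

For $\rho=|\alpha\rangle\langle\alpha|$, the operator $\rho_{z,-z}$ is a phase times $\rho$. Since (H) is linear in $\rho$, every regular classical state satisfies it.

If (H) holds at $z$, its tensor powers give $|X|^2\le A_+A_-$. Combining this with $|X|^2\le B_+B_-$ gives Eq. (S9). By Lemma 4, *(H) at $z$ implies (G) at the same $z$.*

The last implication passes through the condition
$$
[\rho,\ a\rho,\ a\rho a^\dagger]\ge0.\tag{S10}
$$
Compressing this matrix to $|n-1\rangle$ in the first block and $|n\rangle$ in the second gives Eq. (9). For a state diagonal in photon number, the matrix is a direct sum of these compressions and one nonnegative scalar. In that case Eq. (S10) is equivalent to Eq. (9) for all $n\ge1$.

**Lemma 3.** *(i) A regular source that satisfies (G) satisfies Eq. (S10). (ii) A source of finite mean photon number that satisfies Eq. (S10) is metrologically inert.*

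*Proof.* (i) Use the semi-inner product $(f,g)=\langle f|\rho|g\rangle$, with seminorm $\|\cdot\|_\rho$. Take $f,h$ with finitely many photons and $z$ real and small. Put $u_\pm=e^{\mp za^\dagger}f$ and $f_\pm=u_\pm\pm zh$. The first two matrices of Eq. (S5) give
$$
\begin{aligned}
\langle f_\pm|G_\pm|f_\pm\rangle&=\operatorname{Re}\langle u_\pm\pm2zh|G_\pm|u_\pm\rangle+z^2\langle h|G_\pm|h\rangle\\
&\le\tfrac12\|u_\pm\pm2zh\|_\rho^2+\tfrac12\|f\|_\rho^2+z^2\|h\|_\rho^2+O(z^3).
\end{aligned}
$$
By the third matrix, the sum of these two quantities is at least
$$
2\operatorname{Re}\big(f+ze^{za^\dagger}h,\ f-ze^{-za^\dagger}h\big).
$$
The terms of order zero and one cancel. At order $z^2$ we obtain
$$
\|2h-a^\dagger f\|_\rho^2+4\|h\|_\rho^2+\operatorname{Re}\big(f,\,a^\dagger(a^\dagger f-4h)\big)\ge0.
$$
Setting $h=(a^\dagger f+g)/4$ gives $2\operatorname{Re}(f,a^\dagger g)\le\|g\|_\rho^2+\|a^\dagger f\|_\rho^2$. This is Eq. (S10) on a dense set of vectors.

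(ii) We claim that every derived state satisfies $[\sigma,A\sigma,A\sigma A^\dagger]\ge0$ for all linear combinations $A$ of transmitter annihilation operators. A displacement adds a scalar to $A$, which changes the matrix by a congruence. The other steps are handled as in Sec. S4 A, except for tensor products.

For a product, write $A_i\sigma_i=\sigma_i^{1/2}Y_i$ with $Y_i^\dagger Y_i\le A_i\sigma_iA_i^\dagger$. Put $\sigma=\sigma_1\otimes\sigma_2$, $A=A_1+A_2$ and
$$
Y=Y_1\otimes\sigma_2^{1/2}+\sigma_1^{1/2}\otimes Y_2.
$$
Then $A\sigma=\sigma^{1/2}Y$. The cross terms of $Y^\dagger Y$ and $A\sigma A^\dagger$ agree, so $Y^\dagger Y\le A\sigma A^\dagger$. This proves the claim.

Now take $A=a$ to be the displaced mode, with mean photon number $\bar n$, and set $Z=a^\dagger\sigma^{1/2}-Y^\dagger$. Then $Z\sigma^{1/2}=a^\dagger\sigma-\sigma a^\dagger$, and
$$
\operatorname{Tr}Z^\dagger Z=(\bar n+1)-2\bar n+\operatorname{Tr}Y^\dagger Y\le1.
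$$
The derivative of $U_x\sigma U_x^\dagger$ at $x=0$ is $\dot\sigma=\frac12(Z\sigma^{1/2}+\sigma^{1/2}Z^\dagger)$. Therefore $|\operatorname{Tr}\dot\sigma L|^2\le\operatorname{Tr}\sigma L^2$ for every bounded Hermitian $L$. The quantum Fisher information is the supremum of $|\operatorname{Tr}\dot\sigma L|^2/\operatorname{Tr}\sigma L^2$, so it is at most one. $\square$

With Theorem 2, this proves Eq. (7).

### B. Thermal light with part of the vacuum removed

In examples (a) and (b), omit the normalization and write $\rho=\tau^{1/2}H\tau^{1/2}$, with $\tau=q^{\hat n}$. By phase invariance we may take $z>0$. With $w=\sqrt q\,z$,
$$
\rho_{z,-z}=\tau^{1/2}e^{wa}He^{-wa^\dagger}\tau^{1/2},\qquad e^{wa}e^{-wa^\dagger}=cD,
$$
where $c=e^{-w^2/2}$ and $D=e^{w(a-a^\dagger)}$ is unitary. It suffices to test positivity on vectors with finitely many photons, so the outer factors $\tau^{1/2}$ can be dropped.

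In (a), $H=1-\theta|0\rangle\langle0|$. Condition (H) becomes
$$
[1,cD,1]\ge\theta\,|u\rangle\langle u|,\qquad u=(|0\rangle,|0\rangle).
$$
The inverse of the left side is $[1,-cD,1]/(1-c^2)$. Since $\langle0|D|0\rangle=c$, its expectation in $u$ is $(2-2c^2)/(1-c^2)=2$. Thus (H) holds exactly when $\theta\le1/2$. For $\theta>1/2$, Eq. (9) fails at $n=1$, so $v,v_h<1$.

The $P$ function is proportional to a Gaussian minus a point mass at the origin. A finite signed measure is determined by its Fourier transform, so $\rho$ is nonclassical for every $\theta>0$.

### C. Thermal light with a one-photon excess

In (b), $H=1+\theta|1\rangle\langle1|$. The function $e^{\omega^2/2}\langle e^{i\omega\hat x}\rangle$ is a bounded function plus a positive multiple of $1-\omega^2$. It is unbounded, so $v_h<1$. We verify (G) in two ranges.

*For $w\le1$* we show that (H) holds at $z$. Evaluate its matrix on $(f,-g)$. Let $f_n,g_n$ denote Fock components, and put $s^2=\|f\|^2+\|g\|^2$, $r=\|f-Dg\|$ and $d=f-g$. The thermal part contributes
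$$
(1-c)s^2+cr^2\ge\tfrac13w^2s^2+\tfrac12r^2.
$$
The coefficient of $\theta$ is
$$
|d_1|^2-2w\operatorname{Re}(\bar d_0g_1-\bar d_1g_0)+2w^2\operatorname{Re}\bar f_0g_0.
$$
On the span of $|0\rangle$ and $|1\rangle$, the operator $a-a^\dagger$ has norm $\sqrt3$. Hence $(|d_0|^2+|d_1|^2)^{1/2}\le r+2ws$. The coefficient is therefore at least
$$
-2ws(r+2ws)-w^2s^2\ge-(r^2+6w^2s^2).
$$
The total is nonnegative for $\theta\le1/18$.

*For $w\ge1$* we exhibit $G_\pm$ in Eq. (S5). Before restoring the outer factors, take $G_\pm=e^{w^2/4}e^{\pm w\hat x/2}$. Then $G_\pm^2=e^{\pm wa}e^{\pm wa^\dagger}$. Since $H\ge1$, the first two matrices are positive. The third is positive provided that
$$
\big\|e^{-w\hat x/4}\,e^{wa}He^{-wa^\dagger}\,e^{w\hat x/4}\big\|\le e^{w^2/4}.
$$
Because $D^\dagger\hat xD=\hat x-2w$, the thermal part of this operator is exactly $D$. The remaining part has rank one. Using $|1\rangle=\hat x|0\rangle$, its norm is
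$$
\theta\,\big\|e^{-w\hat x/4}(\hat x+w)|0\rangle\big\|\,\big\|e^{w\hat x/4}(\hat x-w)|0\rangle\big\|=\theta(1+w^2/4)\,e^{w^2/8}.
$$
It therefore suffices that $\theta(1+w^2/4)\le2\sinh(w^2/8)$. This holds for $w\ge1$ and $\theta\le1/5$. Hence $v=1$.

### D. Inert sources with a learning advantage

Let $\rho^{(q)}$ be the state in (c). Fix $n\ge1$ and set $y=(1-q)q^{n-1}/6$. Since $nq^{n-1}\le1/(1-q)$, we have $6ny\le1$. The brackets in $p_{n-1}$, $p_n$ and $p_{n+1}$ all lie in $[1-y,1+y]$, and
$$
(n+1)(1-y)^2-n(1+y)^2=(1-y)^2-4ny\ge1-6ny\ge0.
$$
Thus Eq. (9) holds for all $n$, and Lemma 3(ii) shows that $\rho^{(q)}$ is metrologically inert.

For $|s|<1$, the generating function of the Laguerre polynomials gives
$$
\operatorname{Tr}[s^{\hat n}e^{i\omega\hat x}]=\frac1{1-s}\exp\Big(-\frac{1+s}{1-s}\,\frac{\omega^2}2\Big).
$$
Apply this with $s=q$ and $s=-q^2$. Both terms are positive, and the second has normalized weight $(1-q)^2/(7-2q+7q^2)$. Therefore
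$$
\operatorname{Tr}[\rho^{(q)}e^{i\omega\hat x}]\ge\frac{(1-q)^2}{12}\exp\Big(-\frac{1-q^2}{1+q^2}\,\frac{\omega^2}2\Big).\tag{S11}
$$
Letting $\omega\to\infty$ proves Eq. (8), and completes the proof of Theorem 3. $\square$

*Proof of Corollary 1.* Take $\rho_*\propto\sum_{j\ge2}j^{-3}\rho^{(1-1/j)}$. The $j$th state has mean photon number $O(j)$, so $\rho_*$ has finite energy. Equation (S10) is linear in the state, so $\rho_*$ is metrologically inert. By Eq. (S11), there are constants $c_1,c_2>0$ with
$$
\operatorname{Tr}[\rho_*e^{i\omega\hat x}]\ge c_1\sum_{j\ge\max(2,\omega^2)}j^{-5}e^{-\omega^2/j}\ge\frac{c_2}{(1+\omega^2)^4}.
$$
Estimate $\lambda(\beta)$ by dividing the sample mean of $e^{2i\beta Y}$ over the homodyne records $Y$ by $\operatorname{Tr}[\rho_*e^{2i\beta\hat x}]$. This estimator is unbiased, with variance $O(\beta_0^{16}/N)$ throughout the band. Chebyshev's inequality gives Eq. (2). $\square$

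## Appendix: From Tensor Powers to the Geometric Mean

The following is an application of the tensor-power trick.

**Lemma 4.** *Fix a regular source and $z\in\mathbb C$. If Eq. (S9) holds for all $m$ and all $\Phi_\pm$, then (G) holds at $z$.*

*Proof.* Apply Eq. (S2) to the pairs $(\rho,\rho_{\pm z,\pm z})$. This gives operators $R_\pm$, and operators $P_\pm$ on the closures $\mathcal H_\pm$ of their ranges. Since $|X|^2\le B_+B_-$, we can write $\rho_{z,-z}=R_+WR_-$ for a contraction $W:\mathcal H_-\to\mathcal H_+$. By density, Eq. (S9) extends to all $\zeta_\pm\in\mathcal H_\pm^{\otimes m}$ in the form
$$
|\langle\zeta_+|W^{\otimes m}|\zeta_-\rangle|^2\le2\prod_\pm\sqrt{\langle\zeta_\pm|P_\pm^{\otimes m}|\zeta_\pm\rangle\,\langle\zeta_\pm|(1-P_\pm)^{\otimes m}|\zeta_\pm\rangle}.\tag{A1}
$$
Put $\Gamma_\pm=\sqrt{P_\pm(1-P_\pm)}$. By Eq. (S2), it suffices to show that
$$
|\langle\xi_+|W|\xi_-\rangle|^2\le\langle\xi_+|\Gamma_+|\xi_+\rangle\langle\xi_-|\Gamma_-|\xi_-\rangle\tag{A2}
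$$
for all $\xi_\pm\in\mathcal H_\pm$.

By Eq. (A1) with $m=1$, components of $\xi_\pm$ in the kernels of $P_\pm$ and $1-P_\pm$ contribute to neither side of Eq. (A2). By continuity, we may therefore restrict to the spectral subspaces $\delta\le P_\pm\le1-\delta$ for some $\delta>0$.

On each subspace, $L=\ln[(1-P)/P]$ is bounded. Let $L_m$ be the sum of its copies on the $m$ tensor factors. Then
$$
P^{\otimes m}=\Gamma^{\otimes m}e^{-L_m/2},\qquad(1-P)^{\otimes m}=\Gamma^{\otimes m}e^{L_m/2}.
$$
Split $\xi^{\otimes m}$ into $O(m)$ pieces $\zeta$, using the spectral projections of $L_m$ onto intervals of length one. These projections commute with $\Gamma^{\otimes m}$. For each piece, the corresponding square root in Eq. (A1) is at most
$$
e^{1/4}\langle\zeta|\Gamma^{\otimes m}|\zeta\rangle\le e^{1/4}\langle\xi|\Gamma|\xi\rangle^m.
$$
Summing the amplitudes over the $O(m^2)$ pairs of pieces gives
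$$
|\langle\xi_+|W|\xi_-\rangle|^{2m}\le O(m^4)\prod_\pm\langle\xi_\pm|\Gamma_\pm|\xi_\pm\rangle^m.
$$
Taking $m$th roots and letting $m\to\infty$ proves Eq. (A2). $\square$
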